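\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{An Elementary Convergence Proof for the Smoothing of
Nonlinear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Haddou and
Maheux. For a continuous $P_0$ complementarity problem with a nonempty compact
solution set, the smoothed equation has a unique solution when the parameter is
small, and this solution varies continuously and approaches the solution set.
The proof minimizes a norm on a compact set and uses induction on the dimension.
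It needs no degree theory, no fixed point or mountain pass theorem, and no
derivatives. It also removes the smoothness, concavity and sub-additivity
assumptions on the smoothing function.
\end{abstract}

\section{Introduction}

Given a continuous map $F:\R^n\to\R^n$, the nonlinear complementarity problem
asks for a point $x$ such that
\begin{equation}\label{ncp}
x\geq 0,\qquad F(x)\geq 0,\qquad x^{\top}F(x)=0 .
\end{equation}
Its solution set $\Z$ consists of the points where $\min(x_i,F_i(x))=0$ for
every $i$.

Haddou and Maheux \cite{HM} approximate (\ref{ncp}) by a family of equations
$H_r(x)=0$, $r>0$, which we recall below. Their scheme has since been developed
in \cite{OHAB,DHLLT}. Their main theorem \cite[Theorem 3.1]{HM} says that, for
small $r$, these equations define a continuous trajectory that approaches $\Z$
as $r\to0$. The hypotheses on the problem are
$$
F \text{ is a $(P_0)$-function,}\leqno{(H0)}
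$$
$$
\Z \text{ is nonempty and compact.}\leqno{(H1)}
$$
Here, following Mor\'e and Rheinboldt \cite{MR}, a map $f:\R^n\to\R^n$ is a
$(P_0)$-function if for all $x\neq y$ there is an index $i$ with
$$
x_i\neq y_i\quad\text{and}\quad (x_i-y_i)(f_i(x)-f_i(y))\geq 0 .
$$
It is a $(P)$-function if $i$ can always be chosen to make this product positive.

The proof in \cite{HM} first studies the limit of the smoothing as $r\to0$, under
differentiability and sub-additivity assumptions. It then invokes a theorem of
Gowda and Tawhid \cite[Theorem 4]{GT}, which is the closest earlier result. That
theorem rests on the theory of weakly univalent maps \cite{GS,RG}, and so on the
Brouwer degree of continuous injections. For continuously differentiable $F$,
related results were obtained with the mountain pass theorem in \cite{Fac,FK}.

We replace all of this by one lemma, which is proved directly: if the norm of a
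continuous $(P)$-function is smaller at some point of a bounded open set than
anywhere on its boundary, then the function vanishes in that set. Existence,
continuity and convergence of the trajectory all follow from it. The limit of
$H_r$ is never needed, and the only topological tool is the compactness of closed
bounded subsets of $\R^n$.

Throughout, $\|\cdot\|$ is the Euclidean norm. Two standard facts (see \cite{MR})
can be read off the definition.

\begin{lem}\label{easy}
A $(P)$-function $f$ on $\R^n$ is injective. If $n\geq2$, $t\in\R$ and
$b\in\R^{n-1}$, then $y\mapsto (f_i(y,t)-b_i)_{i<n}$ is a $(P)$-function on
$\R^{n-1}$.
\end{lem}

\begin{proof}
If $(x_i-y_i)(f_i(x)-f_i(y))>0$, then $f(x)\neq f(y)$. For two distinct points
with the same last coordinate $t$, an index giving a positive product cannot
be $n$.
\end{proof}

Section 2 recalls the smoothing functions and gives the one estimate that we
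need. Section 3 proves the lemma announced above and then the theorem.

\section{The smoothing functions}

Our only assumption on the smoothing function $\theta$ is that
$$
\theta:\R\to(-\infty,1)\text{ is an increasing homeomorphism with }\theta(0)=0 .
\leqno{(H2)}
$$
Thus $\psi:=1-\theta$ is a decreasing homeomorphism from $\R$ onto $(0,+\infty)$.

Theorem 3.1 of \cite{HM} assumes that $\theta(0)=0$, that $\theta(+\infty)=1$,
that $\theta$ is $C^2$ with $\theta'>0$ and $\theta''\leq0$, and that
$(-\psi'\circ\psi^{-1})\cdot\psi^{-1}$ is sub-additive near $0^+$. These
conditions imply $(H2)$, because concavity gives $\theta(t)\leq\theta'(0)\,t$ and
hence $\theta(-\infty)=-\infty$.

As in \cite{HM}, for $r>0$ and $s,t\in\R$, put
$$
G_r(s,t):=r\,\psi^{-1}\bigl(\psi(s/r)+\psi(t/r)\bigr).
$$
This function is continuous in $(r,s,t)$, and strictly increasing in $s$ and
in $t$. We also put
$$
g(u):=\psi^{-1}(2\psi(u)).
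$$
Then $g$ is an increasing bijection of $\R$, and $g(u)<u$ for all $u$. The next
lemma comes from a comparison that is also used in the proof of
\cite[Theorem 2.1]{HM}.

\begin{lem}\label{bounds}
Let $r,\delta>0$, let $s,t\in\R$, and set $m=\min(s,t)$.
\begin{enumerate}
\item[(a)] If $m=0$, then $|G_r(s,t)|\leq r\,|g(0)|$.
\item[(b)] If $|m|\geq\delta$, then $|G_r(s,t)|\geq r\,g(\delta/r)$.
\end{enumerate}
\end{lem}

\begin{proof}
Applying $r\psi^{-1}$ to $\psi(m/r)\leq\psi(s/r)+\psi(t/r)\leq2\psi(m/r)$ gives
$$
r\,g(m/r)\leq G_r(s,t)\leq m .
$$
This proves (a), and it proves (b) when $m\geq\delta$. When $m\leq-\delta$, it
gives $|G_r(s,t)|\geq\delta>r\,g(\delta/r)$.
\end{proof}

\noindent{\bf Two examples.} Both functions used in the experiments of \cite{HM}
satisfy $(H2)$.
\begin{enumerate}
\item For $\theta^{(1)}$, equal to $t/(t+1)$ on $[0,+\infty)$ and to $t$ on
$(-\infty,0)$, we find $g(0)=-1$ and $g(u)=(u-1)/2$ for $u\geq1$. This function
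is not $C^2$ at $0$.
\item For $\theta^{(2)}(t)=1-e^{-t}$, we find $g(u)=u-\ln2$.
\end{enumerate}

\section{Existence and convergence}

The smoothed equation is $H_r(x)=0$, where
$$
H_r(x):=\bigl(G_r(x_i,F_i(x))\bigr)_{i=1}^n .
$$
The map $(r,x)\mapsto H_r(x)$ is continuous on $(0,+\infty)\times\R^n$. The
following observation and its proof are those of \cite[Lemma 3.1]{HM}.

\begin{lem}\label{HP}
Under $(H0)$ and $(H2)$, every $H_r$ is a $(P)$-function.
\end{lem}

\begin{proof}
Let $x\neq y$. After exchanging $x$ and $y$ if necessary, $(H0)$ gives an index
$i$ with $x_i>y_i$ and $F_i(x)\geq F_i(y)$. Then
$G_r(x_i,F_i(x))>G_r(y_i,F_i(y))$.
\end{proof}

We come to the main step. The idea is that one component of a $(P)$-function can
be moved slightly up or down while all the others stay fixed. At a local minimum
of the norm, every component must therefore vanish.

\begin{lem}\label{key}
The following statements hold for every $n\geq1$.
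\begin{enumerate}
\item[(a)] Let $f$ be a continuous $(P)$-function on $\R^n$, and let
$U\subset\R^n$ be bounded and open. If some $a\in U$ satisfies
$$
\|f(a)\|<\min_{x\in\partial U}\|f(x)\|,
$$
then $f$ has a zero in $U$.
\item[(b)] Let $f^t$ be $(P)$-functions on $\R^n$, indexed by $t$ in an open
interval, with $f^t(x)$ continuous in $(t,x)$. If $f^{t_0}(a)=0$, then $f^t$ has
a unique zero for all $t$ near $t_0$, and this zero tends to $a$ as $t\to t_0$.
\end{enumerate}
\end{lem}

\begin{proof}
In each dimension, (a) implies (b). Indeed, let $B$ be any open ball centered
at $a$. By injectivity, the inequality $\|f^t(a)\|<\min_{\partial B}\|f^t\|$
holds at $t=t_0$. Since $\partial B$ is compact, it still holds for $t$ near
$t_0$. For these $t$, (a) gives a zero of $f^t$ in $B$, and by injectivity there
is no other zero in $\R^n$. As $B$ can be arbitrarily small, (b) follows.

We now prove (a) by induction on $n$. Let $p$ minimize $\|f\|$ on the compact
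set $\overline U$. The hypothesis forces $p\in U$. We show that $f_n(p)=0$. The
same argument applies to every other coordinate after relabeling, and so
$f(p)=0$.

For $t$ near $p_n$ there is a point $q(t)\in\R^n$ such that
\begin{equation}\label{curve}
q_n(t)=t,\qquad f_i(q(t))=f_i(p)\ \text{ for } i<n,\qquad
\lim_{t\to p_n}q(t)=p .
\end{equation}
If $n=1$, take $q(t)=t$. If $n\geq2$, the maps
$$
y\mapsto\bigl(f_i(y,t)-f_i(p)\bigr)_{i<n}
$$
are $(P)$-functions on $\R^{n-1}$ by Lemma \ref{easy}, and the one with $t=p_n$
vanishes at $(p_1,\dots,p_{n-1})$. By the induction hypothesis, (a) and hence (b)
hold in dimension $n-1$. Take $q(t)=(y(t),t)$, where $y(t)$ is the zero given
by (b).

For $t\neq p_n$, apply the $(P)$-property of $f$ to the points $q(t)$ and $p$. By
(\ref{curve}), the products with index $i<n$ are zero. Hence
$$
(t-p_n)\bigl(f_n(q(t))-f_n(p)\bigr)>0 .
$$
So $f_n(q(t))$ tends to $f_n(p)$ strictly from below as $t\uparrow p_n$, and
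strictly from above as $t\downarrow p_n$. If $f_n(p)\neq0$, we can therefore
choose $t$ with $q(t)\in U$ and $|f_n(q(t))|<|f_n(p)|$. The other components of
$f$ are unchanged, so $\|f(q(t))\|<\|f(p)\|$. This contradicts the choice of $p$.
\end{proof}

The next theorem contains \cite[Theorem 3.1]{HM}: the conclusions are the same,
and the assumption on $\theta$ is weaker.

\begin{Th}\label{main}
Let $F$ be continuous, and assume $(H0)$, $(H1)$ and $(H2)$.
\begin{enumerate}
\item[(i)] There is $\hat r>0$ such that $H_r$ has exactly one zero
$x^{(r)}\in\R^n$ for each $r\in(0,\hat r)$, and $r\mapsto x^{(r)}$ is continuous
on $(0,\hat r)$.
\item[(ii)] $\dist(x^{(r)},\Z)\to0$ as $r\to0^+$.
\end{enumerate}
\end{Th}

\begin{proof}
Fix $z\in\Z$ and $\varepsilon>0$. The set $U=\{x:\dist(x,\Z)<\varepsilon\}$ is
open and bounded, and it contains $z$. Its boundary is compact and does not
meet $\Z$, so
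$$
\delta:=\min_{x\in\partial U}\ \max_{i}\,\bigl|\min(x_i,F_i(x))\bigr|>0 .
$$
Since $g(+\infty)=+\infty$, there is $r_\varepsilon>0$ such that
$g(\delta/r)>\sqrt n\,|g(0)|$ for $0<r<r_\varepsilon$. For these $r$,
Lemma \ref{bounds} gives
$$
\|H_r(z)\|\leq r\sqrt n\,|g(0)|<r\,g(\delta/r)\leq\min_{\partial U}\|H_r\| .
$$
By Lemmas \ref{HP} and \ref{key}(a), $H_r$ has a zero $x^{(r)}$ in $U$. By
injectivity it is the only zero in $\R^n$, and in particular it does not depend
on $\varepsilon$. Thus
\begin{equation}\label{est}
\dist(x^{(r)},\Z)<\varepsilon\qquad\text{for } 0<r<r_\varepsilon .
\end{equation}
Taking $\varepsilon=1$ gives existence and uniqueness with $\hat r=r_1$. Since
$\varepsilon$ is arbitrary, (\ref{est}) gives (ii). Continuity at each point of
$(0,\hat r)$ is Lemma \ref{key}(b) applied to the family $H_r$.
\end{proof}

\begin{rem}
The threshold in (\ref{est}) is explicit. One can take $r_\varepsilon=\delta/C$
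with $C=g^{-1}(\sqrt n\,|g(0)|)$. This gives $C=1+2\sqrt n$ for $\theta^{(1)}$
and $C=(1+\sqrt n)\ln2$ for $\theta^{(2)}$.
\end{rem}

\begin{rem}
The argument also covers general perturbations of the kind studied in \cite{GT}.
Let $\Phi_r(x)$ be continuous in $(r,x)\in[0,+\infty)\times\R^n$. Suppose that
$\Phi_r$ is a $(P)$-function for $r>0$, and that the zero set of $\Phi_0$ is
nonempty and compact. Let $z$ be a point of this set and $U$ its open
$\varepsilon$-neighborhood. The inequality
$\|\Phi_r(z)\|<\min_{\partial U}\|\Phi_r\|$ holds at $r=0$, and hence for small
$r$. Lemma \ref{key} then gives (i) and (ii) for $\Phi_r$, with the zero set of
$\Phi_0$ in place of $\Z$.
\end{rem}

\begin{rem}
The statement of Lemma \ref{key} is not new. By Brouwer's invariance of domain it
holds for all continuous injective maps, and (b) is then the continuous implicit
function theorem (see \cite[Theorem 5.1]{Bl}). The two devices in our proof are
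also classical. Minimizing the norm of the residual is familiar from proofs of
the inverse function theorem and of the fundamental theorem of algebra. Induction
on the number of equations goes back to Dini's proof of the implicit function
theorem; see \cite{Ol} for a version for differentiable maps. The contribution of
this note is the observation that the $(P)$-property lets these two devices work
with neither derivatives nor Brouwer's theorem, together with the direct
deduction of Theorem \ref{main}.
\end{rem}

\end{document}
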